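# A SHORT PROOF OF THE COMPLEXITY OF HOMOGENEOUS INTERIOR-POINT ALGORITHMS FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of the complexity theorem of Potra and Sheng for their homogeneous predictor-corrector and short-step algorithms for semidefinite programming. The algorithms use the HKM direction and start at the identity, and the constraint matrices are assumed linearly independent. Let $\epsilon_0$ be the initial residual error, $0<\epsilon\le\epsilon_0/2$ and $\rho\ge0$. Within $O(\sqrt n\ln((\rho+1)\epsilon_0/\epsilon))$ iterations, each algorithm finds an $\epsilon$-approximate solution or shows that no complementary primal-dual solution has $\mathrm{Tr}(X^*+S^*)\le\rho$. The proof writes each Newton step as a rescaling plus a move in a fixed subspace. One matrix identity then gives both the decrease of the gap and the distance to the central path, for predictor, corrector and short steps alike. The original parameters and infeasibility thresholds are retained.

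*Keywords:* Semidefinite programming; homogeneous model; predictor-corrector algorithm; iteration complexity

## 1 INTRODUCTION

Let $C,A_1,\dots,A_m$ be symmetric $n\times n$ matrices, with the $A_i$ linearly independent, and let $b\in R^m$. These data define the semidefinite program

$$\min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\} \tag{1.1}$$

and its dual

$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}. \tag{1.2}$$

By a *solution* we mean a triple $(X,y,S)$ that is feasible for both problems and has $X\bullet S=0$. The set $\mathcal F^*$ of solutions may be empty.

Ye, Todd and Mizuno [16] gave a homogeneous algorithm for linear programming, which Xu, Hung and Ye [14] simplified. Potra and Sheng [10] carried this approach over to (1.1)–(1.2), using the HKM direction [2,3,6] in a predictor-corrector algorithm of the type of [5] and in a short-step algorithm. Their main result, Theorems 5.2 and 6.2 of [10], is the bound stated in the abstract. Its proof has separate arguments for the existence of the direction, its orthogonality, its size and the decrease of the gap. For the neighborhood estimates it refers to Monteiro [6] and to the authors' earlier paper [11].

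De Klerk, Roos and Terlaky [1] proposed a strictly feasible embedding, to which a separately analyzed feasible method is applied. Skajaa and Ye [13], Papp and Yıldız [9], and Papp and Varga [8] treated general cones by self-concordance, with a different direction. Yamashita and Yang [15] recently obtained an $O(n\ln(1/\epsilon))$ bound for homogeneous arc-search methods. Sim [12] studied the local convergence of the Potra–Sheng predictor-corrector algorithm, quoting its complexity from [10]. The simplest proof we know for the two algorithms themselves remains that of [10], completed by [6,11].

In this paper we prove both theorems using only elementary linear algebra. Instead of the Newton direction $d$ at a point $z$, with centering parameter $\xi$, we study $p=d+(1-\xi)z$. This vector satisfies the homogeneous linear equations exactly. The proof becomes simpler in four ways.

- No orthogonality lemma for $d$ is needed. The decrease of the gap is the trace of the identity (3.5), and the distance to the central path is bounded by its norm.
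- No separate nonsingularity argument is needed. The inequality that bounds $p$ also shows that the direction exists.
- No eigenvalue comparison for nonsymmetric products is needed. We write the proximity measure as the trace of a square, and discard the skew-symmetric part.
- The predictor, the corrector and the short step need no separate analyses. Each is a substitution into (3.2).

The ingredients have precedents. The vector $p$ is an auxiliary in the proof of Lemma 3.2 of [10], which follows the linear programming case [14]. Geometrically, using $p$ amounts to passing to the shifted homogeneous model of Nesterov, Todd and Ye [7], whose relation to the model of [16] was worked out by Mizuno and Todd [4]. Inequality (3.3) is Monteiro's argument [6, Lemma 4.4], the continuity argument of Lemma 2.2 is standard, and Theorem 4.1 follows Theorem 4.4 and Lemma 4.6 of [10]. Our contribution is the reduction of the analysis to one identity. Everything used is proved below.

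We use the following notation:

$\mathcal S^n$: the symmetric $n\times n$ matrices;
$M\succeq0$, $M\succ0$: $M$ is positive semidefinite, positive definite;
$G\bullet M=\mathrm{Tr}(G^TM)$;
$\|M\|$, $\|M\|_F$: the spectral and Frobenius norms;
$H(M)=(M+M^T)/2$: the symmetric part of $M$;
$N=n+1\ge2$.

## 2 THE HOMOGENEOUS MODEL

A *point* is a vector $z=(X,y,S,\tau,\kappa)\in\mathcal S^n\times R^m\times\mathcal S^n\times R\times R$. Its residual $r(z)=(r_1,\dots,r_m,R_d,\gamma)$ is the linear function of $z$ given by

$$r_i=\tau b_i-A_i\bullet X,\qquad R_d=\tau C-\sum_{i=1}^m y_iA_i-S,\qquad \gamma=b^Ty-C\bullet X-\kappa .$$

Let $\mathcal H_0=\{z:r(z)=0\}$, and put

$$\tilde X(z)=\begin{pmatrix}X&0\\0&\tau\end{pmatrix},\qquad \tilde S(z)=\begin{pmatrix}S&0\\0&\kappa\end{pmatrix},$$

$$\mu(z)=\frac{\tilde X\bullet\tilde S}{N},\qquad \Phi(z)=\mathrm{Tr}\big[(\tilde X\tilde S-\mu I)^2\big].$$

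We omit the argument when it is $z$. A point is *interior* if $\tilde X\succ0$ and $\tilde S\succ0$. The function $\Phi$ is defined at every point, and cyclicity of the trace gives

$$\Phi(z)=\|\tilde X^{1/2}\tilde S\tilde X^{1/2}-\mu I\|_F^2\qquad\text{whenever }\tilde X\succeq0. \tag{2.1}$$

Hence, for $0<\sigma<1$, the neighborhood of the central path used in [10] is

$$\mathcal N(\sigma)=\{z\text{ interior}:\ \Phi(z)\le\sigma^2\mu(z)^2\}.$$

**LEMMA 2.1.** *If $z,z'\in\mathcal H_0$, then $\tilde X(z)\bullet\tilde S(z')+\tilde X(z')\bullet\tilde S(z)=0$. In particular, $\tilde X(z)\bullet\tilde S(z)=0$.*

*Proof* The equations $r(z)=r(z')=0$ give

$$X\bullet S'+\tau\kappa'=(\tau'C\bullet X-\tau b^Ty')+\tau(b^Ty'-C\bullet X')=\tau'C\bullet X-\tau C\bullet X'.$$

The last expression changes sign when $z$ and $z'$ are exchanged. □

**LEMMA 2.2.** *A segment that starts at an interior point, and on which $\Phi<\mu^2$, consists of interior points.*

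*Proof* At a first non-interior point, $\tilde X$ and $\tilde S$ would be positive semidefinite and one of them singular. Then $\tilde X^{1/2}\tilde S\tilde X^{1/2}$ would have the eigenvalue $0$, and (2.1) would give $\Phi\ge\mu^2$. □

## 3 THE SEARCH DIRECTION

At an interior point $z$, the search direction $d$ with parameter $\xi\in[0,1]$ is defined by

$$r(d)=-(1-\xi)\,r(z), \tag{3.1a}$$

$$H\Big(\tilde X^{-1/2}\big[\tilde X\,\tilde S(d)+\tilde X(d)\,\tilde S\big]\tilde X^{1/2}\Big)=\xi\mu I-\tilde X^{1/2}\tilde S\tilde X^{1/2}. \tag{3.1b}$$

This is system (3.1) of [10] in block form. The next lemma contains the whole analysis of a step.

**LEMMA 3.1.** *Let $0<\sigma<1$, $z\in\mathcal N(\sigma)$ and $\xi\in[0,1]$. Then (3.1) has a unique solution $d$. For every $\theta\in[0,1]$ with $t:=1-\theta(1-\xi)>0$, the point $z_\theta=z+\theta d$ has the following properties:*

*(a) $r(z_\theta)=t\,r(z)$ and $\mu(z_\theta)=t\mu$;*

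*(b) $z_\theta\in\mathcal N(g(\theta))$ whenever $g(\theta)<1$, where*

$$g(\theta)=(1-\theta\xi)\sigma+\frac{\theta^2}{t}\cdot\frac{(1-\xi)^2N+\sigma^2}{2(1-\sigma)^2}. \tag{3.2}$$

*Proof* Let $Z=\mu^{-1}\tilde X^{1/2}\tilde S\tilde X^{1/2}$ and $B=Z-I$, so that $\mathrm{Tr}\,B=0$ and $\|B\|_F\le\sigma$. To any point $p$ associate the symmetric matrices

$$u=\tilde X^{-1/2}\tilde X(p)\tilde X^{-1/2},\qquad v=\mu^{-1}\tilde X^{1/2}\tilde S(p)\tilde X^{1/2},\qquad T(p)=H(v+uZ).$$

The map $T$ is linear, $T(z)=2Z$, and (3.1b) reads $T(d)=\xi I-Z$.

If $p\in\mathcal H_0$, then $u\bullet v=0$ by Lemma 2.1, so $\|u\|_F\le\|u+v\|_F$. From $u+v=T(p)-H(uB)$ we get $\|u+v\|_F\le\|T(p)\|_F+\sigma\|u+v\|_F$. Therefore

$$\|u\|_F^2+\|v\|_F^2=\|u+v\|_F^2\le\frac{\|T(p)\|_F^2}{(1-\sigma)^2}. \tag{3.3}$$

In particular, $r(p)=0$ and $T(p)=0$ force $u=v=0$, and then $p=0$ because the $A_i$ are independent. System (3.1) has $2\dim\mathcal S^n+m+2$ equations and as many unknowns, so it has a unique solution.

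Now take $p=d+(1-\xi)z$. By (3.1),

$$p\in\mathcal H_0,\qquad T(p)=(1-\xi)I+(1-2\xi)B,\qquad z_\theta=tz+\theta p. \tag{3.4}$$

Thus $r(z_\theta)=t\,r(z)$, and $\tilde X(z_\theta)\tilde S(z_\theta)/(t\mu)-I$ is similar, by $\tilde X^{1/2}$, to

$$M=t^{-1}(tI+\theta u)(tZ+\theta v)-I.$$

Expanding gives $H(M)=tZ-I+\theta T(p)+(\theta^2/t)H(uv)$. By (3.4) and the definition of $t$, this is

$$\boxed{\,H(M)=(1-\theta\xi)B+\frac{\theta^2}{t}H(uv).\,} \tag{3.5}$$

Take the trace of (3.5). Since $\mathrm{Tr}\,B=u\bullet v=0$, we find $\mathrm{Tr}\,M=0$, that is, $\mu(z_\theta)=t\mu$. This proves (a).

Next take the norm of (3.5). Since $I\bullet B=0$, (3.4) gives $\|T(p)\|_F^2\le(1-\xi)^2N+\sigma^2$. Together with $\|H(uv)\|_F\le\frac12(\|u\|_F^2+\|v\|_F^2)$ and (3.3), this yields $\|H(M)\|_F\le g(\theta)$. Consequently

$$\frac{\Phi(z_\theta)}{\mu(z_\theta)^2}=\mathrm{Tr}(M^2)=\|H(M)\|_F^2-\|M-H(M)\|_F^2\le g(\theta)^2 .$$

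Finally, $g$ is convex where $t>0$, and $g(0)=\sigma<1$. So $g(\theta)<1$ implies $g<1$ on $[0,\theta]$, and $z_\theta$ is interior by Lemma 2.2. □

## 4 TERMINATION AND INFEASIBILITY

Both algorithms start at $e=(I,0,I,1,1)$, where $\mu(e)=1$ and $\Phi(e)=0$. The initial residual error is

$$\epsilon_0=\max\{n+1,\ \|C-I\|_F,\ \max_i|b_i-\mathrm{Tr}\,A_i|\}.$$

By Lemma 3.1(a), a step multiplies $r$ and $\mu$ by the same number. It therefore preserves the relation

$$r(z)=\mu(z)\,r(e). \tag{4.1}$$

The stopping criterion is

$$E(z):=\max\Big\{\frac{\|R_d\|}{\tau},\ \max_i\frac{|r_i|}{\tau},\ \frac{X\bullet S+\tau\kappa}{\tau^2}\Big\}\le\epsilon. \tag{4.2}$$

When it holds, $(X,y,S)/\tau$ belongs to the set $\mathcal F_\epsilon$ of *$\epsilon$-approximate solutions*. These are the triples with $X,S\succeq0$ for which $X\bullet S$, all $|b_i-A_i\bullet X|$, and $\|C-\sum_i y_iA_i-S\|$ are at most $\epsilon$. Since $E(e)\le\epsilon_0$, we may assume $0<\epsilon\le\epsilon_0$.

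**THEOREM 4.1.** *Let $z\in\mathcal N(\sigma)$ satisfy (4.1), let $\rho\ge0$, and put $\tau_\rho=(1-\sigma)/(\rho+1)$.*

*(a) If some solution has $\mathrm{Tr}(X^*+S^*)\le\rho$, then $\tau\ge\tau_\rho$.*

*(b) If $\tau\ge\tau_\rho$ and $\mu\le\tau_\rho^2\,\epsilon/\epsilon_0$, then (4.2) holds.*

*Proof* (a) The point $z^*=(X^*,y^*,S^*,1,0)$ lies in $\mathcal H_0$, because $C\bullet X^*-b^Ty^*=X^*\bullet S^*=0$. By (4.1), so does $z-\mu e$. Applying Lemma 2.1 to this pair, we obtain

$$\kappa\le X\bullet S^*+X^*\bullet S+\kappa=\mu\big(\mathrm{Tr}(X^*+S^*)+1\big)\le\mu(\rho+1).$$

The last diagonal entry in (2.1) gives $\tau\kappa\ge(1-\sigma)\mu$. Hence $\tau\ge\tau_\rho$.

(b) By (4.1) and $\tau_\rho<1$, we have $E(z)\le\epsilon_0\mu\max\{\tau^{-1},\tau^{-2}\}\le\epsilon_0\mu/\tau_\rho^2\le\epsilon$. □

## 5 THE PREDICTOR-CORRECTOR ALGORITHM

Fix positive constants $\alpha,\beta$ with

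$$\frac{\beta^2}{2(1-\beta)^2}\le\alpha<\beta<\frac12. \tag{5.1}$$

This is equivalent to condition (5.1) of [10].

**Algorithm 5.1.** Set $z\leftarrow e$. Repeat until (4.2) holds:

*(Predictor)* Solve (3.1) with $\xi=0$. Let $\bar\theta$ be the largest number in $[0,1]$ such that

$$\mathrm{Tr}\Big[\big(\tilde X(z_\theta)\tilde S(z_\theta)-(1-\theta)\mu I\big)^2\Big]\le\beta^2(1-\theta)^2\mu^2\quad\text{for all }\theta\in[0,\bar\theta]. \tag{5.2}$$

Set $z\leftarrow z+\bar\theta d$. If $\bar\theta=1$, stop.

*(Corrector)* Solve (3.1) with $\xi=1$ and set $z\leftarrow z+d$.

The trace in (5.2) is the sum of the squared eigenvalues, so this is the steplength rule of [10]. That paper does not discuss the case $\bar\theta=1$, in which the corrector is undefined. Its additional exit for small $\tau$ is the test in (iiib) below. We write $z^k=(X^k,y^k,S^k,\tau_k,\kappa_k)$ for the point after $k$ iterations.

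**THEOREM 5.2.** *Assume (5.1) and $0<\epsilon\le\epsilon_0$, and let*

$$K(\rho)=\left\lceil 2\sqrt{\frac{n+1}{\beta-\alpha}}\;\ln\frac{(\rho+1)^2\epsilon_0}{(1-\alpha)^2\epsilon}\right\rceil .$$

*Then Algorithm 5.1 is well defined, and the following hold.*

*(i) If $\mathcal F^*\neq\emptyset$, the algorithm stops at a finite index $k$ with $(X^k,y^k,S^k)/\tau_k\in\mathcal F_\epsilon$.*

*(ii) This index is at most $K(\rho^*)$, where $\rho^*=\mathrm{Tr}(X^*+S^*)$ for any solution $(X^*,y^*,S^*)$.*

*(iii) For every $\rho\ge0$ there is an index $k\le K(\rho)$ at which either*

*(iiia) the algorithm stops with $(X^k,y^k,S^k)/\tau_k\in\mathcal F_\epsilon$, or*

*(iiib) $\tau_k<(1-\alpha)/(\rho+1)$, and no solution has $\mathrm{Tr}(X^*+S^*)\le\rho$.*

*Proof* Suppose an iteration starts at a point of $\mathcal N(\alpha)$ satisfying (4.1), as the first one does. Put $\theta_0=\frac12\sqrt{(\beta-\alpha)/N}<\frac14$. For $\xi=0$, $\sigma=\alpha$ and $\theta\le\theta_0$, the bounds $\alpha<\frac12$ and $N\ge2$ give

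$$g(\theta)=\alpha+\frac{\theta^2(N+\alpha^2)}{2(1-\theta)(1-\alpha)^2}\le\alpha+3N\theta^2<\beta .$$

Hence $\bar\theta\ge\theta_0$ by Lemma 3.1. Moreover, (5.2), Lemma 3.1(a) and Lemma 2.2 show that $z_\theta\in\mathcal N(\beta)$ for all $\theta\le\bar\theta$ with $\theta<1$.

If $\bar\theta<1$, apply Lemma 3.1 to the corrector, with $\xi=\theta=1$ and $\sigma=\beta$. Then $t=1$ and

$$g(1)=\frac{\beta^2}{2(1-\beta)^2}\le\alpha .$$

So the iteration ends in $\mathcal N(\alpha)$, preserves (4.1), and multiplies $\mu$ by $1-\bar\theta\le\exp(-\theta_0)$.

If $\bar\theta=1$, let $\theta\uparrow1$. The limit point has $\tilde X,\tilde S\succeq0$, $r=0$ and $\mu=0$. If its $\tau$ is positive, division by $\tau$ gives an exact solution, and (iiia) holds. If its $\tau$ is zero, Theorem 4.1(a), applied to $z_\theta$ with $\sigma=\beta$, shows that $\mathcal F^*=\emptyset$, and (iiib) holds.

Thus (iii) holds if the algorithm stops within $K(\rho)$ iterations. Otherwise, for $k=K(\rho)$ we have $z^k\in\mathcal N(\alpha)$ and

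$$\mu(z^k)\le\exp(-\theta_0k)\le\frac{(1-\alpha)^2}{(\rho+1)^2}\,\frac{\epsilon}{\epsilon_0},$$

while (4.2) fails. Theorem 4.1(b) gives $\tau_k<(1-\alpha)/(\rho+1)$, and Theorem 4.1(a) then gives the rest of (iiib). This proves (iii). For $\rho=\rho^*$ alternative (iiib) is impossible, which proves (i) and (ii). □

## 6 THE SHORT-STEP ALGORITHM

**Algorithm 6.1.** Set $z\leftarrow e$. Repeat until (4.2) holds: solve (3.1) with $\xi=1-0.3/\sqrt{n+1}$ and set $z\leftarrow z+d$.

**THEOREM 6.2.** *Let $0<\epsilon\le\epsilon_0$. Algorithm 6.1 is well defined and satisfies (i)–(iii) of Theorem 5.2, with $0.7$ in place of $1-\alpha$ and with*

$$K(\rho)=\left\lceil\frac{\sqrt{n+1}}{0.3}\;\ln\frac{(\rho+1)^2\epsilon_0}{0.49\,\epsilon}\right\rceil .$$

*Proof* Apply Lemma 3.1 with $\sigma=0.3$ and $\theta=1$. Since $N\ge2$, we have $t=\xi>0.787$, and

$$g(1)=0.3(1-\xi)+\frac{0.18}{0.98\,\xi}<0.064+0.234<0.3 .$$

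By induction, $z^k$ lies in $\mathcal N(0.3)$, satisfies (4.1), and has $\mu(z^k)=\xi^k\le\exp(-0.3k/\sqrt N)$. The last paragraph of the preceding proof now applies with $0.3$ in place of $\alpha$ and $0.3/\sqrt N$ in place of $\theta_0$. □

## 7 FURTHER REMARKS

For fixed $\alpha,\beta$ and $\epsilon\le\epsilon_0/2$, both bounds are $O(\sqrt n\ln((\rho+1)\epsilon_0/\epsilon))$. For $\rho\ge1$ this is the expression $O(\sqrt n\ln(\rho\epsilon_0/\epsilon))$ printed in [10]. For smaller $\rho$, that expression is to be read with $\rho+1$, as in the estimate (4.7) of [10] from which it is derived. Indeed, $\rho^*$ can be zero.

By Theorem 4.1(a), the inequality in (iiib) may be tested at every interior iterate $z^k$. The first time it holds, it excludes all solutions with $\mathrm{Tr}(X^*+S^*)\le\rho$.

Theorem 5.2 remains true, with the same proof, if the predictor takes any steplength in $[\theta_0,\bar\theta]$. Both theorems also hold for the dual HKM direction, since $\mu$, $\Phi$ and Lemmas 2.1 and 2.2 are symmetric in $\tilde X$ and $\tilde S$.

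## References

[1] De Klerk, E., Roos, C. and Terlaky, T. (1997). Initialization in semidefinite programming via a self-dual skew-symmetric embedding. *Operations Research Letters*, **20**, 213–221.

[2] Helmberg, C., Rendl, F., Vanderbei, R. J. and Wolkowicz, H. (1996). An interior-point method for semidefinite programming. *SIAM J. Optimization*, **6**, 342–361.

[3] Kojima, M., Shindoh, S. and Hara, S. (1997). Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. *SIAM J. Optimization*, **7**, 86–125.

[4] Mizuno, S. and Todd, M. J. (2001). On two homogeneous self-dual approaches to linear programming and its extensions. *Mathematical Programming*, **89**, 517–534.

[5] Mizuno, S., Todd, M. J. and Ye, Y. (1993). On adaptive-step primal-dual interior-point algorithms for linear programming. *Mathematics of Operations Research*, **18**, 964–981.

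[6] Monteiro, R. D. C. (1997). Primal-dual path-following algorithms for semidefinite programming. *SIAM J. Optimization*, **7**, 663–678. (Lemma numbering as cited in [10].)

[7] Nesterov, Y., Todd, M. J. and Ye, Y. (1999). Infeasible-start primal-dual methods and infeasibility detectors for nonlinear programming problems. *Mathematical Programming*, **84**, 227–267.

[8] Papp, D. and Varga, A. (2025). Interior-point algorithms with full Newton steps for nonsymmetric convex conic optimization. arXiv:2502.16020.

[9] Papp, D. and Yıldız, S. (2017). On "A homogeneous interior-point algorithm for non-symmetric convex conic optimization". arXiv:1712.00492.

[10] Potra, F. A. and Sheng, R. (1998). On homogeneous interior-point algorithms for semidefinite programming. *Optimization Methods and Software*, **9**, 161–184.

[11] Potra, F. A. and Sheng, R. (1998). A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming. *SIAM J. Optimization*, **8**, 1007–1028.

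[12] Sim, C.-K. (2022). Superlinear convergence of an interior point algorithm on linear semi-definite feasibility problems. arXiv:2211.08215.

[13] Skajaa, A. and Ye, Y. (2015). A homogeneous interior-point algorithm for nonsymmetric convex conic optimization. *Mathematical Programming*, **150**, 391–422.

[14] Xu, X., Hung, P. and Ye, Y. (1996). A simplified homogeneous and self-dual linear programming algorithm and its implementation. *Annals of Operations Research*, **62**, 151–171.

[15] Yamashita, M. and Yang, Y. (2026). A one-factorization predictor-corrector long-step arc-search method and a curvature-amplified variant for semidefinite programming with a homogeneous self-dual embedding. arXiv:2609.34275.

[16] Ye, Y., Todd, M. J. and Mizuno, S. (1994). An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. *Mathematics of Operations Research*, **19**, 53–67.
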